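\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Ap}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_{\varnothing}}
\newcommand{\En}{\mathbb{E}_{\varnothing}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp thresholds for matching weak tensor signals\\ from separately compressed references}
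\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of testing whether a noisy rank-one tensor of order $d\ge3$ carries the same signal as reference tensors that are stored with $r$ nats per entry. The noise is Gaussian and the signal directions are uniformly distributed. The references are encoded in separate pieces, which are either many tensors or the cells of a fine grid, by otherwise arbitrary maps. We determine the exact threshold of this problem by a variational formula. Below the threshold no code admits a test with nontrivial power, and above it some code admits a consistent test, with no restriction on computing time. When the signal-to-noise ratio $\beta_0$ of the reference is below the single-tensor threshold $\beta_c$, the boundary is $\beta_1^2+(1-e^{-2r})\beta_0^2=\beta_c^2$, where $\beta_1$ is the signal-to-noise ratio of the target. Thus two individually undetectable signals can be matched, at an exactly known storage cost. For a negligible target and a low rate, spreading the bits evenly is strictly suboptimal, and the critical value of $\beta_0^2$ grows like $r^{-(d-1)/d}$ instead of $r^{-1}$.
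\end{abstract}

\section{Introduction}\label{sec:intro}

Videos, brain scans and hyperspectral images are tensors, and a new one is often classified by comparing it with stored examples. The standard model for such data is the spiked tensor \cite{MR14}. Let $d\ge3$, let $n_1,\dots,n_d$ be the dimensions, and put $N=n_1+\dots+n_d$ and $D=n_1\cdots n_d$. One observes
\begin{equation}\label{eq:spike}
T=\beta\,x^{(1)}\otimes\cdots\otimes x^{(d)}+\frac1{\sqrt N}X,
\end{equation}
where the $x^{(l)}\in\R^{n_l}$ are unit vectors, $\beta$ is the signal-to-noise ratio (SNR), and $X$ has independent standard Gaussian entries. The limits of inference from a single spiked tensor are well understood \cite{LMLKZ17,BMM17,PWB20,JLM20,CMX22,SGC24}: the signal can be detected above a constant SNR $\beta_c$, and not below it.

Liu, Wang and Yao \cite{LWY24} introduced the \emph{tensor signal matching} problem, which asks whether a target tensor shares its signal with a reference tensor. Their procedure has two steps. It summarizes the reference by estimated directions, and then contracts the target along these directions. This requires a reference strong enough for estimation. In \cite[\S4.2]{LWY24} they single out the case of two weak signals as a difficult one, and they point out that references are often built by pooling many noisy scans. This leads to the question studied here. \emph{If directions cannot be estimated from any one reference, what should be stored instead, and how much storage does matching require?}

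We consider $L\ge1$ references of total SNR $\beta_0>0$ and one target of SNR $\beta_1\ge0$:
\begin{equation}\label{eq:model}
T_i=\frac{\beta_0}{\sqrt L}\bigotimes_{l=1}^dx^{(l)}+\frac{X_i}{\sqrt N}\quad(1\le i\le L),\qquad
T_*=\beta_1\bigotimes_{l=1}^dy^{(l)}+\frac{X_*}{\sqrt N}.
\end{equation}
The $x^{(l)}$ are independent and uniform on the unit spheres, and the hypotheses are
\begin{equation}\label{eq:test}
H_0:\ (y^{(l)})_l\text{ is an independent copy of }(x^{(l)})_l,\qquad H_1:\ y^{(l)}=x^{(l)}\text{ for all }l.
\end{equation}
Each reference is cut into the $M^d$ cells of a grid. The resulting $LM^d$ pieces are encoded separately, using on average $r$ nats per entry. The statistician sees the messages and the target. We assume that $LM\to\infty$, at an arbitrarily slow speed. The case $M=1$ describes many scans compressed one at a time, and the case $L=1$ describes a single reference stored by a block code.

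Problems of this kind go back to testing against independence under a rate constraint \cite{AC86} and to the CEO problem \cite{BZV96}. Exact solutions are known for jointly Gaussian variables \cite{Ooh98,CGTW05}. For high-dimensional models, the available lower bounds mostly determine orders of magnitude \cite{BHO20,SVZ23}. The closest result for spiked tensors is that of Dudeja and Hsu \cite{DH24}. Using communication complexity, they prove that the product of sample size, number of passes and memory must be at least of order $N^d$ when each sample has signal energy of order one. Their bound allows interaction, but it does not locate a threshold. In the other direction, Kipnis and Reeves \cite{KR21} show that a random spherical code acts like additive Gaussian noise. This evaluates one code and does not say whether another is better. To our knowledge, no sharp threshold over all encoders was known for a spiked tensor model.

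The answer is expressed through
\begin{equation}\label{eq:betac}
\varphi(q)=-\frac{q+\log(1-q)}2,\qquad
\beta_c^2=\inf_{q\in(0,1)^d}\frac{2\sum_lc_l\varphi(q_l)}{q_1\cdots q_d},
\end{equation}
where $c_l=\lim n_l/N$, and the quantity
\begin{equation}\label{eq:Theta}
\Theta=\sup_{q,\gamma}\ \frac{\int_{[0,1]^d}\big(\beta_1^2+\beta_0^2\gamma(t)\big)\prod_lq_l(t_l)\,dt}{2\sum_lc_l\int_0^1\varphi(q_l(t))\,dt}.
\end{equation}
The supremum is over measurable $q_l:[0,1]\to[0,1)$, not all zero, and measurable $\gamma:[0,1]^d\to[0,1)$ satisfying
\begin{equation}\label{eq:rate}
-\frac12\int_{[0,1]^d}\log(1-\gamma(t))\,dt\le r.
\end{equation}
Here $\gamma$ describes the precision with which each entry is stored, and $q_l$ describes the accuracy with which each coordinate of $x^{(l)}$ is recovered.

Our contributions, all in the model just described, are the following.
\begin{enumerate}[(i)]
\item We compute the largest Kullback--Leibler divergence from pure noise that a code of rate $r$ can retain, to leading order (Theorem \ref{thm:main}).
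\item We prove that $\Theta=1$ is a sharp threshold for \eqref{eq:test} when $\beta_1>0$ (Theorem \ref{thm:test}). If $\Theta<1$, the hypotheses merge in total variation, uniformly over codes. If $\Theta>1$, a consistent test exists. For $\beta_0<\beta_c$ the boundary is
\[
\beta_1^2+(1-e^{-2r})\beta_0^2=\beta_c^2 .
\]
\item We show that optimal codes can break the symmetry of the model. The even allocation of bits is optimal when $\beta_1^2\ge e^{-2r}\beta_0^2$. When $\beta_1=0$ and $r$ is small, it is beaten by discarding everything outside a subtensor (Propositions \ref{pro:flat} and \ref{pro:low}).
\end{enumerate}
The impossibility results do not cover a single reference encoded as a whole, and the tests are not claimed to be computationally efficient; see Remark \ref{rem:scope}.

In \S\ref{sec:gauss} we bound the divergence of a spiked tensor whose SNR is an arbitrary bounded operator. In \S\ref{sec:codes} we solve the optimization over codes and outline the proof. The tests are treated in \S\ref{sec:tests}. The longer proofs are in the supplement, \S\S\ref{app:basic}--\ref{app:tests}.

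The following notation is used throughout.
\begin{enumerate}[(i)]
\item Tensors are identified with vectors of $\R^D$, and $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\ip AB=\tr A^\top B$.
\item We write $z=(z_1,\dots,z_d)\in\R^N$ with $z_l=\sqrt{n_l}\,x^{(l)}$. Its law is $\mu$, so that $\E zz^\top=I$. The projection of $\R^N$ onto mode $l$ is $P_l$. For $m\in\R^N$ we put $\theta(m)=D^{-1/2}m_1\otimes\cdots\otimes m_d$, and $\theta=\theta(z)$.
\item $\Pn$ and $\En$ refer to pure noise, that is, to the model with all signals removed. For data $\D$ whose signals all derive from $z$, $\F(\D)$ is the Kullback--Leibler divergence of the law of $\D$ from its law under $\Pn$.
\item Logarithms are natural. The constants $c,C>0$ do not depend on $N$.
\end{enumerate}

\section{The spiked tensor with an operator-valued SNR}\label{sec:gauss}

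An encoder may keep any linear combinations of the entries of its piece. We must therefore understand observations of the form
\[
Y_K=\sqrt{NK}\,\theta+X,
\]
where $K$ is a positive semidefinite $D\times D$ matrix. The model \eqref{eq:spike} corresponds to $K=\beta^2I$. The limit of $\F(Y_K)/N$ is known when $K$ is diagonal and constant on finitely many blocks \cite{CMX22}; see \cite{BR22,GKKZ22} for matrices. Here $K$ need not have any relation to the tensor product structure.

\begin{Ap}[Signal and noise]\label{ap:noise}
The order $d\ge3$ is fixed. The vectors $x^{(l)}$ are independent and uniform on the unit spheres. All noise entries are independent standard Gaussian variables, independent of the signals.
\end{Ap}

\begin{Ap}[Comparable dimensions]\label{ap:dim}
As $N\to\infty$, $n_l/N\to c_l\in(0,1)$ for each $l$.
\end{Ap}

Index $\R^D$ by tuples $(i_1,\dots,i_d)$, where $i_l\in\{1,\dots,N\}$ belongs to mode $l$. For an $N\times N$ matrix $Q$, define the $D\times D$ matrix
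\begin{equation}\label{eq:Lambda}
\Lambda(Q)_{(i_1,\dots,i_d),(j_1,\dots,j_d)}=\sum_{\pi\in S_d}\prod_{l=1}^dQ_{i_l,j_{\pi(l)}}.
\end{equation}
The permutations other than the identity account for correlations between modes, which a general $K$ can create.

For \S\ref{sec:tests} we also need a weak auxiliary observation. Take a partition of $\{1,\dots,N\}$ into a bounded number of blocks, each contained in one mode, and let $z_{[b]}$ be the restriction of $z$ to block $b$. For $\alpha\in[0,1]$, let $U_\alpha$ consist of the matrices $\sqrt{\alpha/N}\,z_{[b]}z_{[b]}^\top$, with independent standard Gaussian noise added to every entry.

\begin{thm}\label{thm:gauss}
Under Assumptions \ref{ap:noise} and \ref{ap:dim}, let $K$ be deterministic with $0\preceq K\preceq\kappa I$, where $\kappa$ is fixed. Put
\[
\xi(Q)=\frac N{2D}\ip K{\Lambda(Q)}+\frac\alpha2\tr Q^2 .
\]
Then, uniformly in $K$,
\[
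\F(Y_K,U_\alpha)\le\sup_{0\preceq Q\prec I}\big\{\xi(Q)-\tr\varphi(Q)\big\}+o(N).
\]
\end{thm}

Theorem \ref{thm:gauss} is proved in \S\ref{app:gauss}. The next statement will show that an encoder gains nothing from correlations between modes.

\begin{pro}\label{pro:spec}
For $0\preceq Q\preceq I$, let $\nu_l$ be the probability measure on $[0,1]$ with $\int f\,d\nu_l=n_l^{-1}\tr P_lf(Q)$. Under Assumption \ref{ap:dim}, for every continuous convex $g$ on $[0,1]$, uniformly in $Q$,
\[
\frac1D\tr g(\Lambda(Q))\le\int g(q_1\cdots q_d)\prod_l\nu_l(dq_l)+o(1).
\]
\end{pro}

\begin{proof}
Let $V:\R^D\to(\R^N)^{\otimes d}$ send the basis vector $(i_1,\dots,i_d)$ to $(d!)^{-1/2}\sum_\pi\bigotimes_le_{i_{\pi(l)}}$. This is an isometry, and $\Lambda(Q)=V^\top Q^{\otimes d}V$. Jensen's inequality in an eigenbasis of $\Lambda(Q)$ gives $\tr g(\Lambda(Q))\le\tr V^\top g(Q^{\otimes d})V$. For $g(y)=y^j$, the right side equals $\tr\Lambda(Q^j)$. In this trace the identity permutation contributes $\prod_l\tr P_lQ^j$. Every other permutation contributes a product of at most $d-1$ traces, which is $O(N^{d-1})$. Uniform approximation of $g$ by polynomials finishes the proof.
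\end{proof}

\section{The optimal divergence of compressed references}\label{sec:codes}

\subsection{Main results}

Divide each mode into $M$ intervals, called slabs, whose lengths differ by at most one. A \emph{piece} is the restriction of one reference to a product of $d$ slabs. Fix $r>0$. A \emph{code of rate $r$} assigns to the $i$-th piece a measurable map into a set of at most $e^{b_i}$ messages, where $\sum_ib_i\le rLD$. The maps may depend on a random seed that is independent of the data and known to the statistician. We write $W$ for the collection of the messages and the seed.

\begin{Ap}[Many pieces]\label{ap:pieces}
As $N\to\infty$, $LM\to\infty$, while $L\le e^N$ and $M\le\sqrt N$.
\end{Ap}

With $q$ and $\gamma$ as in \eqref{eq:Theta} and \eqref{eq:rate}, and with $q=0$ now allowed, define
\begin{equation}\label{eq:Psi}
\Psi=\sup_{q,\gamma}\Big\{\frac12\int_{[0,1]^d}(\beta_1^2+\beta_0^2\gamma)\prod_lq_l-\sum_lc_l\int_0^1\varphi(q_l)\Big\}.
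\end{equation}
Then $\Psi\ge0$, and $\Psi>0$ if and only if $\Theta>1$.

\begin{thm}\label{thm:main}
Under Assumptions \ref{ap:noise}, \ref{ap:dim} and \ref{ap:pieces}, and under $H_1$,
\[
\lim_{N\to\infty}\ \sup_{\text{\rm codes of rate }r}\ \frac1N\F(W,T_*)=\Psi .
\]
\end{thm}

The upper bound rests on the following comparison of arbitrary codes with linear Gaussian observations.

\begin{pro}\label{pro:replace}
Under the same assumptions, let $\D_0=\sigma(z)+X$, where $\sigma$ is deterministic, $|\sigma|^2\le CN$, and the Gaussian noise $X$ is independent of the references. For every sequence of deterministic codes of rate $r$, there are deterministic $D\times D$ matrices $\Gamma$ with
\begin{equation}\label{eq:Gamma}
0\preceq\Gamma\prec I,\qquad-\tfrac12\log\det(I-\Gamma)\le rD,
\end{equation}
such that $\F(\D_0,W)\le\F(\D_0,Y_{\beta_0^2\Gamma})+o(N)$.
\end{pro}

Proposition \ref{pro:replace} is proved in \S\ref{app:replace}, and Theorem \ref{thm:main} in \S\ref{app:main}.

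\subsection{The optimal allocation of bits}

The even allocation is $\gamma\equiv1-e^{-2r}$. It gives the effective SNR $\bar\beta$ defined by
\[
\bar\beta^2=\beta_1^2+(1-e^{-2r})\beta_0^2 .
\]

\begin{pro}\label{pro:flat}
We always have $\Theta\ge\bar\beta^2/\beta_c^2$. Equality holds if $\beta_1^2\ge e^{-2r}\beta_0^2$.
\end{pro}

\begin{proof}
Constant $q$ and $\gamma$ give the inequality. For the equality, put $\varsigma=e^{-2r}$ and $\rho=\beta_0^2/\bar\beta^2$. The hypothesis says that $\rho\le1$. For $u\in(0,1]$,
\[
\big(1+\rho(\varsigma-u)\big)^2\le1-2\rho\varsigma\log(u/\varsigma).
\]
Indeed, the right side minus the left side vanishes at $u=\varsigma$ and has derivative $2\rho(u-\varsigma)(u^{-1}-\rho)$. Take $u=1-\gamma(t)$ and integrate. By \eqref{eq:rate}, this gives $\|\beta_1^2+\beta_0^2\gamma\|_{L^2}\le\bar\beta^2$. The numerator in \eqref{eq:Theta} is therefore at most $\bar\beta^2\prod_l\|q_l\|_{L^2}$. Since $y\mapsto\varphi(\sqrt y)=\sum_{j\ge2}y^{j/2}/(2j)$ is convex, $\int\varphi(q_l)\ge\varphi(\|q_l\|_{L^2})$. Now apply \eqref{eq:betac}.
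\end{proof}

\begin{pro}\label{pro:low}
Let $\beta_1=0$ and write $\Theta=\beta_0^2G(r)$.
\begin{enumerate}
\item If $(d-1)(e^{2r}-1)<2dr$, then $G(r)>(1-e^{-2r})/\beta_c^2$.
\item As $r\downarrow0$, $r^{-(d-1)/d}G(r)$ increases to a finite positive limit.
\end{enumerate}
\end{pro}

\begin{proof}
Rescale a pair $(q,\gamma)$ to the cube $[0,\delta]^d$ and extend it by zero. This multiplies the rate and the numerator of \eqref{eq:Theta} by $\delta^d$, and the denominator by $\delta$. Hence $G(\delta^dr)\ge\delta^{d-1}G(r)$, which is the claimed monotonicity. It also gives
\[
G(r)\ge\delta^{d-1}\big(1-e^{-2r/\delta^d}\big)/\beta_c^2 .
\]
Under the condition in part 1, the right side has a negative derivative at $\delta=1$, which proves part 1.

For finiteness, note that $\int\gamma^{d/(d-1)}\le\int\gamma\le2r$ and $q^d\le4\varphi(q)$. The H\"older and arithmetic--geometric mean inequalities give
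\[
\int\gamma\prod_lq_l\le(2r)^{(d-1)/d}\prod_l\|q_l\|_{L^d}\le(2r)^{(d-1)/d}\,\frac4d\sum_l\int\varphi(q_l).\qedhere
\]
\end{proof}

\begin{remark}
For $d=3$, part 1 applies whenever $r\le0.38$, which is about half a bit per entry. The signal is delocalized and the model is rotation invariant. Even so, at these rates it is better for all sites to discard the same entries and to store the remaining subtensor more precisely.
\end{remark}

\subsection{Outline of the proof}

\textit{Replacing the messages.} We replace the messages one at a time by Gaussian observations. Given all the other data, a piece looks like its conditional mean plus noise. A transport inequality in the eigenbasis of the covariance of this mean bounds the value of any message by that of a Gaussian observation of the same rate. We use the dimensional form of Talagrand's inequality \cite{BGG18}, which was applied to network information theory in \cite{BWO20}. The error is controlled by the familiar device of adding a little side information \cite{Mon08}.

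\textit{The operator-valued model.} We compare the divergence with an explicit supersolution of a Hamilton--Jacobi equation on $N\times N$ matrices. The idea that a contact point forces concentration of overlaps comes from \cite{Mou21}; see also \cite{CMX22}. Since $K$ is arbitrary, finitely many overlaps do not close the equation. The new step is a Wick formula at the contact point (Lemma \ref{lem:wick}).

\textit{Optimization and attainment.} Proposition \ref{pro:spec} and reverse water-filling reduce the optimization over $\Gamma$ and $Q$ to \eqref{eq:Psi}. The bound is attained by simulating a Gaussian channel with rejection sampling, as in \cite{HJMR10}.

\section{Tests for tensor signal matching}\label{sec:tests}

Let $\PP_0$ and $\PP_1$ be the laws of $(W,T_*)$ under $H_0$ and $H_1$.

\begin{thm}\label{thm:test}
Suppose that Assumptions \ref{ap:noise}, \ref{ap:dim} and \ref{ap:pieces} hold.
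\begin{enumerate}
\item If $\Theta<1$, the total variation distances between $\PP_0$, $\PP_1$ and $\Pn$ tend to zero, uniformly over codes of rate $r$. In particular, the power of any test of \eqref{eq:test} exceeds its size by at most $o(1)$.
\item If $\Theta>1$, there are codes of rate $r$ for which the total variation distance between $\PP_1$ and $\Pn$ tends to one. If also $\beta_1>0$, there are codes of rate $r$ and tests of \eqref{eq:test} whose size tends to zero and whose power tends to one.
\end{enumerate}
\end{thm}

The proof is in \S\ref{app:tests}. For $\beta_1=0$ and $M=1$, the theorem gives the exact threshold for detecting a spiked tensor that is distributed over many sites, each of which sends one message. For a weak reference the threshold is explicit.

\begin{cor}\label{cor:weak}
Under the same assumptions, let $\beta_0<\beta_c$ and $\beta_1>0$. If $\beta_1^2+(1-e^{-2r})\beta_0^2>\beta_c^2$, consistent matching is possible at rate $r$. If the reverse strict inequality holds, every test based on every code of rate $r$ is asymptotically powerless.
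\end{cor}

\begin{proof}
The first claim follows from $\Theta\ge\bar\beta^2/\beta_c^2$. For the second, note that $\Theta$ is nondecreasing in $\beta_1$. If $\bar\beta<\beta_0$, increase $\beta_1$ until $\bar\beta=\beta_0$. Proposition \ref{pro:flat} then gives $\Theta\le\max(\bar\beta^2,\beta_0^2)/\beta_c^2<1$.
\end{proof}

\begin{remark}
For $d=3$ and equal dimensions, $\beta_c\approx1.207$. Take one reference and $\beta_0=\beta_1=1$. Neither tensor alone can be told apart from noise. They can nevertheless be matched, and the critical rate of a block code for the reference is about $0.304$ nats, or $0.44$ bits, per entry.
\end{remark}

The test in part 2 of Theorem \ref{thm:test} is the following. If $\beta_1>\beta_c$, we first add noise to the target to lower its SNR to $\beta_c$.
\begin{enumerate}[(i)]
\item Choose a step function $\gamma$ that is nearly optimal in \eqref{eq:Psi}, and let $\Gamma$ be the corresponding diagonal matrix.
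\item Encode the pieces by the code of \S\ref{app:lower}. The decoded references then imitate $\sqrt{N\Gamma}\,T_i+\sqrt{I-\Gamma}\,X_i'$, with fresh Gaussian noise $X_i'$.
\item Let $\bar Y$ be the sum of the decoded references divided by $\sqrt L$.
\item Reject $H_0$ if
\begin{equation}\label{eq:stat}
\widehat T_N=\log Z(\bar Y,T_*)-\log Z(\bar Y)-\log Z(T_*)>\sqrt N,
\end{equation}
where $Z$ is the likelihood ratio against pure noise in the Gaussian model in which $\bar Y=Y_{\beta_0^2\Gamma}$ and $H_1$ holds.
\end{enumerate}

\begin{remark}[Scope]\label{rem:scope}
The null hypothesis in \cite{LWY24} is exact orthogonality, whereas in \eqref{eq:test} the inner products are of order $N^{-1/2}$. If the $n_l$ are even, part 1 of Theorem \ref{thm:test} also covers an exactly orthogonal null. Take $y^{(l)}=O_lx^{(l)}$ with $O_l$ antisymmetric and orthogonal. The law of the data is then the image of $\PP_1$ under a rotation of the target, and this rotation preserves $\Pn$.

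Separate encoding is used in an essential way in Proposition \ref{pro:replace}. For a single reference encoded as a whole, the positive half of Corollary \ref{cor:weak} still holds, since a block code is a special case. We have not proved the negative half in that setting. We also do not treat the boundary $\Theta=1$, partially aligned alternatives, or the cost of computing \eqref{eq:stat}.
\end{remark}

\newpage
\appendix
\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

Standard facts are collected in \S\ref{app:basic}. The two main estimates are proved in \S\ref{app:gauss} and \S\ref{app:replace}, which can be read independently. They are combined in \S\ref{app:main} and \S\ref{app:tests}. The upper bounds are proved for arbitrary sequences of deterministic codes. They are therefore uniform, and they extend to random codes by conditioning on the seed. For the same reason we may pass to subsequences, and assume that either $L\to\infty$, or $L$ is constant and $M\to\infty$.

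\section{Basic settings}\label{app:basic}

A \emph{Gaussian observation with signal $\sigma$} is $\sigma(z)+X$, with fresh standard Gaussian noise $X$. Up to sufficiency, it depends only on the kernel $\ip{\sigma(z)}{\sigma(z')}$. In particular $(Y_K,Y_{K'})$ is equivalent to $Y_{K+K'}$. The divergence $\F$ does not increase when data are processed or discarded.

Let $\D_v$ consist of data $\D$ and a Gaussian observation with bounded signal $\sqrt v\,\sigma$. For any law of $z$, the I-MMSE relation and its derivative \cite{GSV05,PP09} state that
\begin{equation}\label{eq:immse}
\partial_v\F(\D_v)=\tfrac12\E\big|\E[\sigma\,|\,\D_v]\big|^2,\qquad
\partial_v^2\F(\D_v)=\tfrac12\E\big\|\Cov(\sigma\,|\,\D_v)\big\|_2^2 .
\end{equation}
Consequently
\begin{equation}\label{eq:sandwich}
\tfrac12\E\big|\E[\sigma\,|\,\D]\big|^2\le\F(\D_1)-\F(\D)\le\tfrac12\E\big|\E[\sigma\,|\,\D_1]\big|^2\le\tfrac12\E|\sigma|^2 .
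\end{equation}
For an event $A$ determined by $\D$, data processing gives
\begin{equation}\label{eq:event}
\PP(A)\log\big(1/\Pn(A)\big)\le\F(\D)+\log2 .
\end{equation}

The likelihood ratio of a Gaussian observation is
\[
Z=\int\exp\Big(\ip{\sigma(z')}{\sigma(z)+X}-\tfrac12|\sigma(z')|^2\Big)\mu(dz'),
\]
and $\F=\E\log Z$. Suppose that $|\sigma|\le C\sqrt N$ and $\|\nabla\sigma\|\le C$ on the support of $\mu$. Then the gradient of $\log Z$ in $(z,X)$ has norm $O(\sqrt N)$. The Gaussian and spherical Poincar\'e inequalities give
\begin{equation}\label{eq:var}
\Var(\log Z)\le CN .
\end{equation}

Finally, for any data $\D$ and $m=\E[z\,|\,\D]$,
\begin{equation}\label{eq:factor}
\big|\E[\theta\,|\,\D]-\theta(m)\big|^2\le\frac CN\big\|\Cov(z\,|\,\D)\big\| .
\end{equation}
To see this, write $\theta(z)-\theta(m)$ as the sum over $l$ of $D^{-1/2}m_1\otimes\cdots\otimes m_{l-1}\otimes(z_l-m_l)\otimes z_{l+1}\otimes\cdots\otimes z_d$. Then apply, conditionally on $\D$, the inequality $|\E[(z_l-m_l)\otimes f]|^2\le\|\Cov(z)\|\,\E|f|^2$, which holds for every random vector $f$.

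\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

\subsection{A contact point}

Let $S(z)$ be the signal of $(Y_K,U_\alpha)$, so that $|S|^2\le CN$. For $t\ge0$ and an $N\times N$ matrix $H\succeq0$, let $F(t,H)$ be the divergence of the Gaussian observation with signal $(\sqrt t\,S(z),\sqrt H\,z)$. We must bound $F(1,0)$. Put
\[
\psi(H)=\tfrac12\tr\big(H-\log(I+H)\big).
\]

\begin{lem}\label{lem:psi}
For large $N$, $\ \psi(H)\le F(0,H)\le\psi(H)+C\log N+\|H\|$.
\end{lem}

\begin{proof}
The observation $V=\sqrt Hz+X$ is centred with covariance $I+H$. Among such laws, the Gaussian one has the smallest divergence from the standard Gaussian, namely $\psi(H)$.

For the upper bound, let $Z'$ be the integral defining $Z$, with $\mu(dz')$ replaced by the standard Gaussian measure. Gaussian integration gives $\E\log Z'=\psi(H)$. A standard Gaussian vector has the form $(\tau_lz_l')_l$, where $z'\sim\mu$ and the radii $\tau_l$ are independent of $z'$. With probability at least $N^{-C}$, all $|\tau_l-1|\le N^{-2}$. On this event the exponent differs from its value at $z'$ by at most $N^{-2}(\sqrt N|\sqrt HV|+2N\|H\|)$. The mean of this bound is at most $C(1+\|H\|)/N$.
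\end{proof}

Let $\Xi\ge0$ be the supremum in Theorem \ref{thm:gauss}. Fix $\eps\in(0,1)$, and then a small $\eta>0$. For $0\le t<1$ define
\[
u(t,H)=t\,\Xi+(1-t)\,\psi\Big(\frac H{1-t}\Big)+\frac\eta2\tr H^2+\frac{\eps N}{1-t}.
\]
By convexity, the second term is at least $\psi(H)$. Also $F(t,H)\le F(0,H)+CN$, and $F-u=-\eps N$ at $(0,0)$. By Lemma \ref{lem:psi}, $F-u$ therefore attains its maximum at a point $(t,H)$ with $1-t\ge c\eps$. We shall show that $t=0$ for large $N$.

This suffices. If $t=0$, Lemma \ref{lem:psi} shows that $\max(F-u)\le o(N)$. Evaluating at $(1-\sqrt\eps,0)$ and using $\partial_tF\le CN$, we get $F(1,0)\le\Xi+C\sqrt\eps N+o(N)$, and $\eps$ is arbitrary.

Suppose then that $t>0$. Let $\D$ be the observation at $(t,H)$, and put
\[
m=\E[z\,|\,\D],\qquad Q=\E mm^\top\preceq I,\qquad Q_0=H\big((1-t)I+H\big)^{-1}.
\]
We have $2\nabla_Hu=\bar Q$, where $\bar Q=Q_0+2\eta H$. Vary $H$ in positive semidefinite directions and by scaling. By \eqref{eq:immse}, maximality gives $\bar Q-Q\succeq0$ and $\ip{\bar Q-Q}H=0$. Thus $\bar Q-Q$ is supported on $\ker H$. On this subspace $\bar Q=0$ and $Q\succeq0$, so $Q=\bar Q$. Since $Q\preceq I$, every eigenvalue $h$ of $H$ satisfies $2\eta h^2\le1$. Hence
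\begin{equation}\label{eq:H}
\|H\|\le(2\eta)^{-1/2},\qquad\|Q-Q_0\|\le\sqrt{2\eta}.
\end{equation}
The first-order condition in $t$ and the definition of $\Xi$ give
\begin{equation}\label{eq:dt}
\partial_tF=\partial_tu=\Xi+\tr\varphi(Q_0)+\frac{\eps N}{(1-t)^2}\ge\xi(Q_0)+\eps N .
\end{equation}

\begin{lem}[Wick formula]\label{lem:wick}
At this point, for fixed $\eps$ and $\eta$,
\[
\E\ip{K\theta}{\E[\theta\,|\,\D]}=\frac1D\ip K{\Lambda(Q)}+o(1),\qquad\partial_tF\le\xi(Q)+o(N).
\]
\end{lem}

By \eqref{eq:H}, $\xi(Q)\le\xi(Q_0)+C\sqrt\eta N$, where $C$ depends only on $\kappa$ and $d$. So Lemma \ref{lem:wick} contradicts \eqref{eq:dt} if $\eta$ is small in terms of $\eps$. It remains to prove the lemma. From now on, constants may depend on $\eps$ and $\eta$.

\subsection{Concentration at the contact point}

Let $0\le a\le1$ and $0\preceq B\preceq(1+\|H\|)I$. The function $f(v)=F(t+va,H+vB)$ is convex by \eqref{eq:immse}. Up to an additive constant, it is touched from above at $v=0$ by $u(t+va,H+vB)$, with the same derivative. The latter has second derivative $O(N)$ for $0\le v\le c$. Hence $f'(v)-f'(0)\le CNv$ for small $v$. Let $m_v$ be the posterior mean of $z$ after adding to $\D$ the observation with parameters $(va,vB)$. Then \eqref{eq:immse} gives
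\begin{equation}\label{eq:stable}
\E|B^{1/2}(m_v-m)|^2\le CNv,\qquad\E\|\Cov(z\,|\,\D)\|_2^2\le CN .
\end{equation}

We claim that
\begin{equation}\label{eq:selfavg}
\sup_{\|B\|\le1}\Big(\E\big|m^\top Bm-\ip BQ\big|+\E\big|z^\top Bm-\ip BQ\big|\Big)=o(N).
\end{equation}
First let $0\preceq B\preceq I$ and $a=0$. Realize the added observation as a Brownian motion with drift $\sqrt Bz$, and let $Z_v$ be the likelihood ratio at time $v$. It\^o's formula gives
\[
\log Z_v-\log Z_0=\frac12\int_0^vm_w^\top Bm_w\,dw+\mathcal M_v,
\]
where $\mathcal M$ is a martingale with $\E\mathcal M_v^2\le Nv$. By \eqref{eq:var} and \eqref{eq:stable},
\[
\E\big|m^\top Bm-\ip BQ\big|\le C\sqrt N/v+CN\sqrt v .
\]
Take $v=N^{-1/3}$. For general $B$, only the symmetric part matters, and it is a difference of two positive semidefinite matrices. Finally,
\[
\E\big((z-m)^\top Bm\big)^2\le N\,\E\|\Cov(z\,|\,\D)\|\le CN^{3/2}.
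\]
This proves \eqref{eq:selfavg}.

\subsection{Proof of Lemma \ref{lem:wick}}

\textbf{Smoothing.} Write $\D=\sigma(z)+X$ and fix a small $v>0$. Split $X=X^++X^-$ into independent Gaussian parts with variances $1/(1+v)$ and $v/(1+v)$. Regard $m$ as a function of the observation, and put
\[
\mathsf M(y)=\E\,m(y+X^-),\qquad\tilde m=\mathsf M(\sigma(z)+X^+)=\E[m\,|\,z,X^+].
\]
The observation $\sigma(z)+X^+$ has parameters $(1+v)(t,H)$. Let $m^+$ be the corresponding posterior mean. Since $\tilde m$ is the best approximation of $m$ by a function of this observation,
\[
\E|\tilde m-m|^2\le\E|m^+-m|^2\le CNv .
\]
The last bound follows from \eqref{eq:stable} with $(a,B)=(t,H+I)$, which gives a still more informative observation. Together with \eqref{eq:factor} and \eqref{eq:stable}, this shows that
\begin{equation}\label{eq:smooth}
\E\ip{K\theta}{\E[\theta\,|\,\D]}=\E\ip{K\theta(z)}{\theta(\tilde m)}+O(\sqrt v)+o(1).
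\end{equation}

Since $|m|^2\le N$, Bessel's inequality for Hermite polynomials bounds the Frobenius norm of $\nabla^j\mathsf M$ by $C_v\sqrt N$ at every point, for $j\le d$. For $j\ge1$, the derivative $\nabla^j\sigma$ has bounded norm as an operator on $(\R^N)^{\otimes j}$, on the support of $\mu$. Here we use \eqref{eq:H}. The chain rule gives, pointwise,
\begin{equation}\label{eq:deriv}
\|\nabla_z^j\tilde m\|_2\le C_v\sqrt N,\qquad0\le j\le d .
\end{equation}
In the next three steps $v$ is fixed, and constants may depend on it. Let $J_{ij}=\partial\tilde m_j/\partial z_i$, for $1\le i,j\le N$.

\medskip\noindent
\textbf{Integration by parts.} On the sphere of radius $\sqrt{n_l}$ we have
\[
\E[z_lf]=\frac{n_l}{n_l-1}\,\E[\Pi_l\nabla_lf],\qquad\Pi_l=I-z_lz_l^\top/n_l .
\]
Applying this once in each mode gives the identity of $D\times D$ matrices
\[
\E\,\theta(z)\theta(\tilde m)^\top=\frac{1+O(1/N)}D\,\E\Big[\Big(\bigotimes_l\Pi_l\Big)\nabla_1\cdots\nabla_d(\tilde m_1\otimes\cdots\otimes\tilde m_d)\Big].
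\]
Expand by the Leibniz rule. By \eqref{eq:deriv}, every term has Frobenius norm $O(N^{d/2})$. A term in which some $\tilde m_l$ is not differentiated has rank $O(N^{d-1})$. Its nuclear norm is therefore $O(N^{d-1/2})=o(D)$. The matrix $I-\bigotimes_l\Pi_l$ also has rank $O(N^{d-1})$, so the projections can be dropped. In the remaining terms each factor is differentiated exactly once, and their sum is $\Lambda(J)$. Since $\|K\|\le\kappa$,
\begin{equation}\label{eq:LJ}
\E\ip{K\theta(z)}{\theta(\tilde m)}=\frac1D\E\ip K{\Lambda(J)}+o(1).
\end{equation}

\medskip\noindent
\textbf{Weak concentration of $J$.} Let $B$ be deterministic with $\|B\|\le1$. Put $h=\ip B{J-Q}$ and $f=B\tilde m$, so that $\operatorname{div}f=\ip BJ$. By \eqref{eq:deriv}, $|h|+|\nabla h|\le CN$ and $|f|+\|\nabla f\|_2\le C\sqrt N$. Integration by parts gives
\[
\E[h\,z^\top f]=\E[h\operatorname{div}f]+O(N^{3/2}),
\quad\text{so}\quad
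\E h^2=\E\big[h\,(z^\top B\tilde m-\ip BQ)\big]+O(N^{3/2}).
\]
Now $z^\top B\tilde m=\E[z^\top Bm\,|\,z,X^+]$. Hence \eqref{eq:selfavg} shows that $\E h^2=o(N^2)$, and
\begin{equation}\label{eq:weakJ}
\sup_{\|B\|\le1}\E\big|\ip B{J-Q}\big|=o(N).
\end{equation}

\medskip\noindent
\textbf{Replacing $J$ by $Q$.} Replace the factors $J$ in \eqref{eq:LJ} by $Q$, one at a time. Each difference is a finite sum of terms $N^{d-1}\E\ip{\mathsf B}{J-Q}$, where $\mathsf B$ is a random matrix. The matrix $N^{d-1}\mathsf B$ is the partial contraction of $K$ with a tensor product $R$ of $d-1$ blocks of $J$ or $Q$. We have $\|R\|_2\le CN^{(d-1)/2}$ and $\|R\|_*\le CN^{d-1}$. The second bound gives $\|\mathsf B\|\le C$.

Partial contraction with $K$ is a deterministic linear map whose Hilbert--Schmidt norm is $\|K\|_2\le\kappa N^{d/2}$. Thus $\mathsf B/\sqrt N$ lies in the image of a Euclidean unit ball under a map of bounded Hilbert--Schmidt norm. Such a map has at most $C\delta^{-2}$ singular values larger than $\delta$. So, for each $\delta>0$, the possible values of $\mathsf B$ have a $\delta\sqrt N$-net in Frobenius norm whose size does not depend on $N$. We choose the net among these values, so that its points have bounded spectral norm.

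Apply \eqref{eq:weakJ} to each point of the net, and use $\|J-Q\|_2\le C\sqrt N$. This gives $|\E\ip{\mathsf B}{J-Q}|\le o(N)+C\delta N$. Hence $\E\ip K{\Lambda(J)}=\ip K{\Lambda(Q)}+o(D)$. Combining this with \eqref{eq:smooth} and \eqref{eq:LJ}, and letting $v\downarrow0$, proves the first assertion.

\medskip\noindent
\textbf{The auxiliary observation.} By \eqref{eq:immse}, the contribution of $U_\alpha$ to $\partial_tF$ is
\[
\frac\alpha{2N}\sum_b\E\big\|\E[z_{[b]}z_{[b]}^\top\,|\,\D]\big\|_2^2=\frac\alpha{2N}\sum_b\Big(\sum_{i\in b}Q_{ii}\Big)^2+o(N)\le\frac\alpha2\tr Q^2+o(N).
\]
The equality uses \eqref{eq:stable} and \eqref{eq:selfavg}. This proves the second assertion, and hence Theorem \ref{thm:gauss}.\qed

\section{Proof of Proposition \ref{pro:replace}}\label{app:replace}

\subsection{Reductions}

Merging neighbouring slabs only enlarges the class of codes. If $L\to\infty$, we may therefore take $M=1$. Otherwise we take $M$ to be a large constant, with slab lengths between $n_l/(2M)$ and $2n_l/M$, and let $M\to\infty$ at the end. In both cases
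\[
\vartheta=\frac1{LM^{d-1}}
\]
can be made arbitrarily small. Constants denoted by $C$ do not depend on $M$.

Condition $\mu$ on the event that the restriction of $z_l$ to every slab has squared norm at most $3n_l/M$. The complement has exponentially small probability. For a mixture with weights $p_j$, the divergence lies between $\sum p_j\F_j-\sum p_j\log(1/p_j)$ and $\sum p_j\F_j$, and here all $\F_j$ are $O(N)$. So the conditioning changes the divergences in the proposition by $o(1)$. In this section we use the conditioned law. Its density with respect to $\mu$ is at most $2$, and it is invariant under orthogonal maps within each slab.

After multiplication by $\sqrt N$, the $i$-th piece is $Y=s(z)+X\in\R^{D_i}$. Here $s$ is the restriction of $\sqrt\lambda\,\theta$ to a cell, and $\lambda=\beta_0^2N/L$. Put $\lambda_i=\E|s|^2$. Then $\sum_i\lambda_i=\beta_0^2N$, and by invariance
\[
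\E s=0,\qquad\E ss^\top=(\lambda_i/D_i)I .
\]
For fixed $M$, $\lambda_i$ is of order $\lambda$ and $D_i$ is of order $D$.

Fix $\eta>0$. Add to the data the pair $(h,\sqrt h\,z+X')$, where $h$ is uniform on $[0,\eta]$. By \eqref{eq:sandwich}, this increases any divergence by at most $\eta N/2$.

\subsection{Replacing one message}

Let $\D$ consist of this pair and of any further data. We assume that the pair, the further data and the piece $Y$ are independent given $z$, and that the further data do not depend on $h$. Let $w$ be the message of the piece.

\begin{lem}\label{lem:one}
If $\vartheta$ is small enough, there is a deterministic $0\preceq\Gamma_i\prec I$ with $-\frac12\log\det(I-\Gamma_i)\le b_i$ and
\[
\F(\D,w)\le\F(\D,\Gamma_i^{1/2}s+X)+\lambda_i\big(C\vartheta/\eta+o(1)\big).
\]
The term $o(1)$ is uniform in the piece, the encoder and the further data.
\end{lem}

\begin{proof}
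Put $\hat s=\E[s\,|\,\D]$ and $\Sigma=\E\hat s\hat s^\top$. We estimate the value of the whole piece, and then the loss caused by encoding it.

\medskip\noindent
\textbf{The value of the piece.} Let $\hat s^+=\E[s\,|\,\D,Y]$. By \eqref{eq:sandwich},
\[
\F(\D,Y)\le\F(\D)+\tfrac12\tr\Sigma+\tfrac12\E|\hat s^+-\hat s|^2 .
\]
Let $m$ and $m^+$ be the posterior means of $z$ given $\D$ and $(\D,Y)$. For fixed $h$, the difference $\F(\D,Y)-\F(\D)$ lies in $[0,\lambda_i/2]$, and its derivative in $h$ is $\frac12\E|m^+-m|^2$. Averaging over $h$ gives $\E|m^+-m|^2\le\lambda_i/\eta$. In the same way, the second identity in \eqref{eq:immse} shows that both posterior covariances satisfy $\E\|\Cov\|_2^2\le N/\eta$. By \eqref{eq:factor},
\[
\E|\hat s-s(m)|^2+\E|\hat s^+-s(m^+)|^2\le C\lambda(\eta N)^{-1/2}=o(\lambda_i).
\]
The vectors $m$ and $m^+$ inherit the bounds on the slab norms. Therefore
\[
|s(m^+)-s(m)|^2\le\frac{C\lambda}{NM^{d-1}}|m^+-m|^2\le C\vartheta|m^+-m|^2 .
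\]
We conclude that
\begin{equation}\label{eq:value}
\F(\D,Y)\le\F(\D)+\tfrac12\tr\Sigma+\lambda_i\big(C\vartheta/\eta+o(1)\big).
\end{equation}

\medskip\noindent
\textbf{Transport.} Use coordinates in which $\Sigma$ is diagonal. Under $\Pn$, let $G_j$ be the increasing function of $Y_j$ that is standard Gaussian conditionally on $(w,Y_1,\dots,Y_{j-1})$. Then $G=(G_j)$ is a function of $Y$. Under $\Pn$ it is standard Gaussian and independent of $w$.

Let $r_j$ be the conditional mutual information of $Y_j$ and $w$ given $Y_1,\dots,Y_{j-1}$, under $\Pn$. By the chain rule, $\sum_jr_j\le b_i$. We claim that
\begin{equation}\label{eq:transport}
\En Y_jG_j\ge e^{-r_j}.
\end{equation}
Conditionally on $(w,Y_1,\dots,Y_{j-1})$, write $Y_j=\mathsf T(G_j)$ with $\mathsf T$ increasing. Gaussian integration by parts and Jensen's inequality give
\[
\En[\mathsf T(G_j)G_j]\ge\En\mathsf T'(G_j)\ge\exp\big(\En\log\mathsf T'(G_j)\big).
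\]
The exponent is the conditional differential entropy of $Y_j$ minus that of a standard Gaussian variable. Its average is $-r_j$, so a second use of Jensen's inequality proves \eqref{eq:transport}.

Let $A=\operatorname{diag}(e^{-r_j})$. Under $\Pn$, the variable $\exp(\ip{A\hat s}G-\frac12|A\hat s|^2)$ has conditional mean one given $(\D,w)$. The chain rule and the Donsker--Varadhan inequality give
\begin{equation}\label{eq:DV}
\F(\D,Y)-\F(\D,w)\ge\E\ip{A\hat s}G-\tfrac12\tr A^2\Sigma .
\end{equation}

\medskip\noindent
\textbf{Linearization.} Put $\bar s(z)=\E[\hat s\,|\,z]$ and $\ell_z(Y)=\exp(\ip{s(z)}Y-\frac12|s(z)|^2)$. Write $\E_z$ for the average over $z$ with $Y$ fixed. Since $\D$ and $Y$ are independent given $z$,
\[
\E\ip{A\hat s}G=\En\ip{A\,\E_z[\bar s\,\ell_z(Y)]}G .
\]
We have $\E\bar s=0$ and $\E\bar ss^\top=\Sigma$. Hence $\E_z[\bar s\,\ell_z(Y)]=\Sigma Y+e(Y)$, where
\[
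e(Y)=\E_z\big[\bar s\,(\ell_z(Y)-1-\ip sY)\big].
\]
Let $z'$ be an independent copy of $z$, and put $\omega=\ip{s(z)}{s(z')}$. Then
\[
\En|e|^2=\E\big[\ip{\bar s(z)}{\bar s(z')}(e^\omega-1-\omega)\big]\le\|\E\bar s\bar s^\top\|_2\,\big(\E\omega^8\;\E e^{4|\omega|}\big)^{1/4}.
\]
The first factor is at most $\lambda_i/\sqrt{D_i}$, because $0\preceq\E\bar s\bar s^\top\preceq\E ss^\top$.

Write $\omega=\lambda\prod_l\omega_l$, where $n_l\omega_l$ is the inner product of $z_l$ and $z_l'$ on the relevant slab. We have $|\omega_l|\le3/M$, so $|\omega|\le\lambda(3/M)^{d-2}(\omega_1^2+\omega_2^2)/2$. Given $z$, and for $z'\sim\mu$, the $\omega_l$ are independent and sub-Gaussian with variance proxy at most $3/(Mn_l)$. Since $\lambda M^{1-d}/N=\beta_0^2\vartheta$, we get $\E e^{4|\omega|}\le C$ for small $\vartheta$. Also $\E\omega^8\le C\lambda^8D^{-4}$. Thus $\En|e|^2=O(\lambda_i^3D^{-3/2})$, and
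\[
|\En\ip{Ae}G|\le\big(D\,\En|e|^2\big)^{1/2}=O\big(\lambda_i\,(\lambda_i/\sqrt D)^{1/2}\big)=o(\lambda_i).
\]
The last step uses $\lambda_i=O(N)$ and $d\ge3$.

By \eqref{eq:transport}, $\En\ip{A\Sigma Y}G\ge\tr A^2\Sigma$. So the right side of \eqref{eq:DV} is at least $\frac12\tr A^2\Sigma-o(\lambda_i)$. Subtract this from \eqref{eq:value} and put $\Gamma_i=I-A^2$. We obtain
\[
\F(\D,w)\le\F(\D)+\tfrac12\tr\Gamma_i\Sigma+\lambda_i\big(C\vartheta/\eta+o(1)\big).
\]
The first inequality in \eqref{eq:sandwich} completes the proof.
\end{proof}

\subsection{Summing over the pieces}

Apply Lemma \ref{lem:one} to each piece in turn. The further data consist of $\D_0$, the Gaussian observations already substituted, and the messages not yet replaced. At the end, remove the side information. The total error is at most $N(C\vartheta/\eta+\eta/2+o(1))$.

The substituted observations are together equivalent to $Y_{\beta_0^2\Gamma}$. Here $\Gamma$ is the average, over the $L$ references, of the block diagonal matrices formed by the $\Gamma_i$. Convexity of $-\log\det$ gives
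\[
-\tfrac12\log\det(I-\Gamma)\le L^{-1}\sum_ib_i\le rD .
\]
Let $N\to\infty$, then $M\to\infty$ if $L$ is constant, and finally $\eta\downarrow0$. A diagonal choice gives the proposition.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{The upper bound}

\begin{lem}\label{lem:water}
Uniformly over $\Gamma$ satisfying \eqref{eq:Gamma} and over $0\preceq Q\prec I$,
\[
\frac1{2D}\ip{\beta_1^2I+\beta_0^2\Gamma}{\Lambda(Q)}-\frac1N\tr\varphi(Q)\le\Psi+o(1).
\]
\end{lem}

\begin{proof}
For $a>0$, the function $g_a(y)=\sup_{0\le\gamma<1}\{\gamma y+a\log(1-\gamma)\}$ is continuous and convex. Working in an eigenbasis of $\Gamma$ and using Jensen's inequality, we get
\[
\ip\Gamma{\Lambda(Q)}\le\tr g_a(\Lambda(Q))+2arD .
\]
Take any sequence $(\Gamma,Q)$, and pass to a subsequence along which the measures $\nu_l$ of Proposition \ref{pro:spec} converge weakly. Represent the limits as the laws of functions $q_l$ on $[0,1]$, and put $p(t)=\prod_lq_l(t_l)$. We have $\tr\varphi(Q)=\sum_ln_l\int\varphi\,d\nu_l$, and $\varphi$ is lower semicontinuous on $[0,1]$ if we set $\varphi(1)=\infty$. By Proposition \ref{pro:spec}, the upper limit of the left side in the lemma is at most
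\[
\frac{\beta_1^2}2\int p+\frac{\beta_0^2}2\Big(\int g_a(p)+2ar\Big)-\sum_lc_l\int\varphi(q_l).
\]
We may assume that the last sum is finite. If $p=0$ almost everywhere, let $a\downarrow0$. Otherwise choose $a$ with $\int\log_+(p/a)=2r$, and put $\gamma=(1-a/p)_+$. This $\gamma$ attains the supremum defining $g_a(p)$, and it satisfies \eqref{eq:rate} with equality. Hence $\int g_a(p)+2ar=\int\gamma p$, and the last display is at most $\Psi$.
\end{proof}

Proposition \ref{pro:replace} with $\D_0=\sqrt N\,T_*$ gives $\F(W,T_*)\le\F(Y_K)+o(N)$ for $K=\beta_1^2I+\beta_0^2\Gamma$. Theorem \ref{thm:gauss} with $\alpha=0$ and Lemma \ref{lem:water} bound this by $N\Psi+o(N)$.

\subsection{The lower bound}\label{app:lower}

Fix $\Psi'<\Psi$, and take $(q,\gamma)$ whose value in \eqref{eq:Psi} exceeds $\Psi'$. Average these functions over a grid with $k$ intervals per mode. By convexity, this increases neither the rate nor $\int\varphi(q_l)$, and the first integral in \eqref{eq:Psi} converges as $k\to\infty$. Then multiply $\gamma$ by a constant slightly smaller than one. We may thus assume that $q$ and $\gamma$ are step functions, that $\max\gamma<1$, and that \eqref{eq:rate} is strict. Let $\Gamma$ be the corresponding diagonal $D\times D$ matrix, and put $K=\beta_1^2I+\beta_0^2\Gamma$.

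\medskip\noindent
\textbf{The Gaussian model.} We use the following result of Chen, Mourrat and Xia \cite[Theorem 1.1]{CMX22}. Let $\mathsf X$ be a random $N\times k'$ matrix with $\|\mathsf X\|_2^2\le Nk'$, and let $\mathsf A$ be a fixed matrix with $(k')^d$ rows. For $t\ge0$ and a $k'\times k'$ matrix $h\succeq0$, let $Nf_N(t,h)$ be the log-likelihood ratio of the Gaussian observation with signal
\[
\big(\sqrt{2t/N^{d-1}}\;\mathsf X^{\otimes d}\mathsf A,\ \ \mathsf X\sqrt{2h}\,\big).
\]
Suppose that $\E f_N(0,\cdot)$ converges pointwise to a $C^1$ function $\chi$, and that the supremum of $|f_N-\E f_N|$ over each compact set tends to zero in $L^2$. Then
\[
\lim_N\E f_N(t,0)=\sup_{p\succeq0}\ \inf_{h\succeq0}\big\{\chi(h)-\ip ph+t\ip{\mathsf A\mathsf A^\top}{p^{\otimes d}}\big\}.
\]

We take $k'=dk$. The column $b=(l,j)$ of $\mathsf X$ is the restriction of $z$ to the $j$-th interval of mode $l$, extended by zero. The matrix $\mathsf A$ has one column for each cell of the grid. The only nonzero entry of that column selects the $d$ intervals of the cell, and its square is the value of $K$ on the cell divided by $\prod_lc_l$. Then $Y_K$ corresponds to a value of $t$ tending to $1/2$, and $\E f_N$ is uniformly Lipschitz in $t$.

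The columns of $\mathsf X$ have disjoint supports, so Lemma \ref{lem:psi} gives
\[
\chi(h)=\sum_{b=(l,j)}\frac{c_l}{2k}\big(2h_{bb}-\log(1+2h_{bb})\big).
\]
Pointwise concentration follows from \eqref{eq:var}. On compact sets, $f_N$ is Lipschitz in $(\sqrt t,\sqrt h)$ with a constant that is bounded in $L^2$, because the injective norm of a Gaussian tensor is $O(\sqrt N)$ in $L^2$. So the concentration is locally uniform.

Choose $p$ diagonal, with entries $c_lq_{l,j}/k$, where $q_{l,j}$ are the values of $q_l$. Since $\inf_{y\ge0}\frac12(y-\log(1+y)-qy)=-\varphi(q)$, we obtain
\begin{equation}\label{eq:lower}
\liminf_N\F(Y_K)/N>\Psi' .
\end{equation}

\medskip\noindent
\textbf{The code.} For a piece $Y=s+X\in\R^{D_i}$, consider the channel
\[
\tilde Y=\Gamma^{1/2}Y+(I-\Gamma)^{1/2}X',
\]
with $\Gamma$ restricted to the cell. Its output is $\Gamma^{1/2}s$ plus standard Gaussian noise. Let $\varrho(Y,\cdot)$ be its density with respect to the standard Gaussian measure, and let $b_i^0=-\frac12\log\det(I-\Gamma)$ on the cell. Then
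\[
\log\varrho(Y,\tilde Y)=b_i^0+\tfrac12\big(|\tilde Y|^2-|X'|^2\big).
\]
By Assumption \ref{ap:pieces}, $D_i\ge cN^{3/2}$, while $|s|^2=O(N)$. So, for fixed $\delta>0$, this exceeds $b_i^0+\delta D_i$ with probability at most $Ce^{-cD_i}$, whatever the signal is.

The seed provides $\lceil e^{b_i^0+2\delta D_i}\rceil$ independent standard Gaussian codewords for the piece. The encoder accepts a codeword $y$ with probability $\min(1,\varrho(Y,y)e^{-b_i^0-\delta D_i})$. It sends the index of the first accepted codeword, or the index $1$ if there is none. For small $\delta$ and large $N$, this is a code of rate $r$.

Given $Y$, let $p(Y)$ be the probability that $\varrho(Y,\tilde Y)>e^{b_i^0+\delta D_i}$. An accepted codeword has density proportional to $\min(\varrho,e^{b_i^0+\delta D_i})$, so its law is within total variation $p(Y)$ of the channel output. The probability of no acceptance is at most $\exp(-(1-p(Y))e^{\delta D_i})$. Summing over the pieces, the decoded references can be coupled to agree with the channel outputs except with probability $e^{-cN^{3/2}}$. This holds under each of $\PP_0$, $\PP_1$ and $\Pn$. On the event of agreement, their normalized sum $\bar Y$ is $Y_{\beta_0^2\Gamma}$.

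Consider the event $\{\log Z(\bar Y,T_*)>N\Psi'\}$. By \eqref{eq:lower} and \eqref{eq:var}, its $\PP_1$-probability tends to one. By Markov's inequality, its $\Pn$-probability is at most $e^{-N\Psi'}+e^{-cN^{3/2}}$. If $\Psi>0$, take $\Psi'>0$, and \eqref{eq:event} gives $\F(W,T_*)\ge N\Psi'-o(N)$. If $\Psi=0$, the lower bound is trivial.\qed

\section{Proof of Theorem \ref{thm:test}}\label{app:tests}

\subsection{Above the threshold}

Let $\Theta>1$ and $0<\Psi'<\Psi$. The event at the end of \S\ref{app:lower} separates $\PP_1$ from $\Pn$.

Now let $\beta_1>0$. By Proposition \ref{pro:flat}, $\Theta>1$ when $\beta_1=\beta_c$. Adding noise to the target if necessary, we may therefore assume that $\beta_1\le\beta_c$. Theorem \ref{thm:gauss}, Proposition \ref{pro:spec} with $g(y)=y$, and the convexity of $\varphi$ then give $\F(T_*)=o(N)$. By the coupling in \S\ref{app:lower}, we may also assume that $\bar Y=Y_{\beta_0^2\Gamma}$.

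The statistic $\widehat T_N$ is then the log-likelihood ratio of $H_1$ against $H_0$. So the size of \eqref{eq:stat} is at most $e^{-\sqrt N}$. Under $H_1$, two applications of \eqref{eq:sandwich} give
\[
\F(\bar Y,T_*)-\F(\bar Y)\ge\frac{N\beta_1^2}2\,\E\big|\E[\theta\,|\,\bar Y]\big|^2\ge\frac{\beta_1^2}{\beta_0^2}\F(\bar Y).
\]
It follows that
\[
\E\widehat T_N\ge\frac{\beta_1^2}{\beta_0^2+\beta_1^2}\F(\bar Y,T_*)-o(N)\ge cN .
\]
By \eqref{eq:var}, $\Var(\widehat T_N)=O(N)$. Hence the power tends to one.

\subsection{Below the threshold}

Let $\Theta<1$. It suffices to show that $\PP_1$ and $\Pn$ merge in total variation. Indeed, $\PP_0$ is the product of the two marginals of $\PP_1$, and $\Pn$ is a product measure. Theorem \ref{thm:main} only gives a divergence $o(N)$. We improve this by a conditional second moment argument (see \cite{PWB20} for a single tensor), carried out one group of pieces at a time.

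\medskip\noindent
\textbf{Groups.} Fix a large integer $k$, and divide the pieces into $k$ groups. If $L\to\infty$, split the references into $k$ nearly equal sets. Otherwise split the slabs of the first mode into $k$ nearly equal sets. Let $Y_j$ be the uncompressed data of group $j$, and $W_j$ its messages. Then $Y_j$ is equivalent to $Y_{\Delta_j}$, for a matrix with
\[
0\preceq\Delta_j\preceq\beta_0^2I,\qquad\|\Delta_j\|_2^2\le CD/k .
\]
The target is group $k+1$, with $W_{k+1}=Y_{k+1}$ and $\Delta_{k+1}=\beta_1^2I$.

The blocks in the definition of $U_\alpha$ are the modes, except that in the second case the first mode is split according to the groups. Put
\[
R(z,z')=\frac1{N^2}\sum_b\ip{z_{[b]}}{z'_{[b]}}^2 .
\]
The kernel of $U_\alpha$ is $\alpha NR$. Also $|\ip{\theta(z)}{\Delta_j\theta(z')}|\le C_kR^{d/2}$ for every $j$. Given $z$, the variable $NR$ is a convex combination, with weights $|z_{[b]}|^2/N$, of squares of $1$-sub-Gaussian variables. Hence
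\begin{equation}\label{eq:subg}
\iint e^{aNR}\,d\mu\,d\mu\le(1-2a)^{-1/2},\qquad0\le a<1/2 .
\end{equation}

\medskip\noindent
\textbf{One group may be left uncompressed.} We claim that, for large $k$ and all small $\alpha>0$,
\begin{equation}\label{eq:hybrid}
\F(U_{4\alpha},W_1,\dots,W_{j-1},Y_j)=o(N),\qquad1\le j\le k+1 .
\end{equation}
The messages in \eqref{eq:hybrid} do not use group $j$. We may therefore regard $Y_j$ as an independent copy, and regard the unused pieces as sending constant messages. By Proposition \ref{pro:replace}, the left side is at most $\F(Y_K,U_{4\alpha})+o(N)$, where
\[
K=\beta_1^2I+\beta_0^2\Gamma+\Delta .
\]
Here $\Delta=\Delta_j$ for $j\le k$, and $\Delta=0$ for $j=k+1$.

Apply Lemma \ref{lem:water} with $\beta_0^2$ and $\beta_1^2$ divided by $\Theta$. For these parameters $\Psi=0$, so
\[
\frac N{2D}\ip{K-\Delta}{\Lambda(Q)}\le\Theta\tr\varphi(Q)+o(N).
\]
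The Cauchy--Schwarz inequality and Proposition \ref{pro:spec} with $g(y)=y^2$ give
\[
\frac ND\ip\Delta{\Lambda(Q)}\le\frac{CN}{\sqrt k}\prod_l\Big(\frac{\tr P_lQ^2}{n_l}\Big)^{1/2}+o(N)\le\frac C{\sqrt k}\tr Q^2+o(N).
\]
Since $\tr Q^2\le4\tr\varphi(Q)$ and $\Theta<1$, Theorem \ref{thm:gauss} proves \eqref{eq:hybrid}.

\medskip\noindent
\textbf{Good events.} Fix such $k$ and $\alpha<1/3$. Choose $\eps\in(0,1)$ with $(k+1)C_k\sqrt\eps\le\alpha/2$. Let $\mathcal L_j(z)$ be the likelihood ratio, against pure noise, of $(U_\alpha,W_1,\dots,W_{j-1},Y_j)$ when the signal is $z$. Define
\[
\mathcal E_j(z)=\Big\{\int\mathcal L_j(z')\,e^{\alpha NR(z,z')}\mu(dz')\le e^{\alpha\eps N/4}\Big\}.
\]
Doubling the true signal in $U_\alpha$, with the noise fixed, multiplies $\mathcal L_j(z')$ by $e^{\alpha NR(z,z')}$ and turns $U_\alpha$ into $U_{4\alpha}$. Thus the integral in $\mathcal E_j(z)$ is the statistic $\int\mathcal L_j\,d\mu$ evaluated at the data in \eqref{eq:hybrid}. Under $\Pn$, this statistic exceeds $e^{\alpha\eps N/4}$ with probability at most $e^{-\alpha\eps N/4}$. By \eqref{eq:event} and \eqref{eq:hybrid}, $\mathcal E_j(z)$ holds with probability tending to one when $z\sim\mu$ is the true signal.

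\medskip\noindent
\textbf{The recursion.} Let $\ell_z(\cdot)$ denote the likelihood ratio of a Gaussian observation given $z$. Define $f_0(z)=\ell_z(U_\alpha)$ and
\[
\tilde f_j(z)=f_{j-1}(z)\,\ell_z(Y_j)\,\mathbf 1_{\mathcal E_j(z)},\qquad f_j(z)=\En\big[\tilde f_j(z)\,\big|\,U_\alpha,W_1,\dots,W_j\big].
\]
By induction, $f_j(z)$ is at most the likelihood ratio of $(U_\alpha,W_1,\dots,W_j)$ given $z$. In particular $\tilde f_j\le\mathcal L_j$. The mass $\En\int f_j\,d\mu$ decreases at step $j$ by at most the probability that $\mathcal E_j(z)$ fails. Hence $\En\int f_{k+1}\,d\mu\to1$.

For $0\le a\le\alpha/2$, put
\[
\Omega_j(a)=\En\iint f_j(z)f_j(z')\,e^{aNR(z,z')}\mu(dz)\mu(dz').
\]
The kernel $e^{aNR}$ is positive semidefinite. By Jensen's inequality, replacing $f_j$ by $\tilde f_j$ can only increase $\Omega_j(a)$. We split the resulting integral according to the size of $R$.

On $\{R>\eps\}$, use $\tilde f_j(z')\le\mathcal L_j(z')$ and the event $\mathcal E_j(z)$. This part is at most
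\[
e^{-\alpha\eps N/2}\,e^{\alpha\eps N/4}\;\En\int\tilde f_j\,d\mu=o(1).
\]
On $\{R\le\eps\}$, drop the indicators and integrate out $Y_j$. This produces the factor
\[
\exp\big(N\ip{\theta(z)}{\Delta_j\theta(z')}\big)\le\exp\big(C_k\sqrt\eps\,NR\big),
\]
because $d\ge3$. Thus $\Omega_j(a)\le\Omega_{j-1}(a+C_k\sqrt\eps)+o(1)$ whenever $a+C_k\sqrt\eps\le\alpha/2$. Iterating, and using \eqref{eq:subg},
\[
\Omega_{k+1}(0)\le\Omega_0(\alpha/2)+o(1)\le(1-3\alpha)^{-1/2}+o(1).
\]

\medskip\noindent
\textbf{Conclusion.} Let $Z$ be the likelihood ratio of $(U_\alpha,W,T_*)$, and put $\bar Z=\int f_{k+1}\,d\mu\le Z$. Since $\En\bar Z\to1$ and $\En\bar Z^2=\Omega_{k+1}(0)$,
\[
\En|Z-1|\le\En(Z-\bar Z)+\En|\bar Z-1|\le\big((1-3\alpha)^{-1/2}-1\big)^{1/2}+o(1).
\]
Discarding $U_\alpha$ does not increase the total variation distance, and $\alpha$ can be taken arbitrarily small. This completes the proof.\qed

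\end{document}
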